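# Convergence of Semi-Markov Adaptive Critics: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semi-Markov adaptive critic of Kulkarni, Gosavi, Murray, and Grantham is a reinforcement learning algorithm for the average reward criterion. Its convergence was originally argued by combining three results from the differential equation theory of stochastic approximation. We give a short, self-contained proof that uses no differential equations. The actor's truncation makes the critic solve a contractive fixed-point equation, and one lemma about scalar sequences controls both the actor and the critic. Consider a finite problem with regular Markov chains and positive transition times, and step sizes that satisfy the original time-scale conditions and the usual Robbins–Monro conditions. We show that, with probability 1, the policy returned is optimal from some iteration onward, provided that the artificial discount factor is close enough to 1 and the truncation level is large enough. Both thresholds depend only on the problem, and examples show that neither proviso can be removed. In particular, the threshold in the original Assumption A1 is not always sufficient.

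**Keywords:** adaptive critics, actor critics, semi-Markov decision processes, average reward, expectiles.

## 1 Introduction

In a semi-Markov decision process (SMDP), each action produces a reward, a new state, and a delay. A common goal is to earn as much as possible per unit of time. Dynamic programming achieves this goal when the transition model is available. Reinforcement learning (RL) attempts to achieve it from simulated transitions alone.

Kulkarni et al. [1] proposed an RL algorithm for this problem and applied it to airline seat allocation. It maintains an actor, a critic, and an estimate of the average reward, each on its own time scale. The user selects an artificial discount factor $\lambda$ close to 1 and a large truncation level $q$ for the actor. The main theorem of [1] (Theorem 2 there) asserts convergence to an optimal policy with probability 1. The argument rests on the actor-critic analysis of Konda and Borkar [2], the two-time-scale theorem of Borkar [3], and a lemma of Abounadi et al. [4]. We know of no other proof.

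This paper proves the theorem directly. The only outside results used are the Bellman equation, the contraction mapping principle, and the convergence of square-integrable martingales. The actor is shown to saturate at its truncation levels. The critic then follows the fixed point of a contraction, and a telescoping sum confines the average reward estimate to a small neighborhood of the optimum.

The words "close to 1" and "large" are not quantified in [1]. We take them to mean that $1-\lambda$ and $e^{-2q}$ lie below a threshold determined by the SMDP. With this meaning the theorem holds for all finite SMDPs with regular chains and positive transition times, under the standard step-size conditions listed in Section 3.2. Assumption A1 of [1] is not needed. One might instead read the theorem as covering every $\lambda$ permitted by Assumption A1. We show that this reading is false.

Section 2 fixes the model. Section 3 describes the algorithm and the equation that its critic solves. Section 4 contains the convergence proof, Section 5 the examples, and Section 6 our conclusions.

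## 2 SMDPs

### 2.1 Long-run average reward

The state space $\mathcal S$ is finite, and each action set $\mathcal A(i)$ has at most $m$ elements. Action $a$ moves the system from $i$ to $j$ with probability $p(i,a,j)$. The move earns $r(i,a,j)$ and takes time $t(i,a,j)\in[t_-,t_+]$, where $t_->0$. The means over $j$ are written $\bar r(i,a)$ and $\bar t(i,a)$.

As in [1], all chains are assumed *regular*: the transition matrix of each deterministic stationary policy has a power whose entries are all positive. A policy $d$ with stationary distribution $\nu$ has average reward
$$\frac{\sum_i\nu(i)\bar r(i,d(i))}{\sum_i\nu(i)\bar t(i,d(i))},$$
and $\rho^*$ denotes the optimal value.

We use $\|\cdot\|$ for the maximum norm and $u^\pm=\max(\pm u,0)$. Put $\hat\rho=\|r\|/t_-$ and $K=\|r\|+\hat\rho t_+$. Then $|\rho^*|\le\hat\rho$, and $|r-\rho t|\le K$ whenever $|\rho|\le\hat\rho$.

### 2.2 Bellman equation

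We need the following textbook result [5, 6].

**Theorem 1** *If all chains are regular, there is a vector $h$ such that the gaps*
$$\Delta(i,a)=h(i)-\bar r(i,a)+\rho^*\bar t(i,a)-\sum_jp(i,a,j)h(j)\tag{1}$$
*satisfy $\min_a\Delta(i,a)=0$ for every $i$. Any policy that uses only actions of zero gap is optimal.*

Fix one such policy $d^*$, with transition matrix $G$. Choose $N$ and $p_0>0$ so that every entry of $G^N$ is at least $p_0$.

## 3 Adaptive Critics

Actor-critic learning goes back to Barto et al. [7]. Konda and Borkar [2] analyzed it for Markov decision processes, with the critic on the faster time scale. In [1] the actor is the faster component. That ordering was later studied by Bhatnagar et al. [8] for discounted problems and by Guin and Bhatnagar [9] for stochastic shortest path problems. Both papers establish near-optimality through limiting differential equations or inclusions, and neither involves an average reward estimate. Different algorithms for average reward SMDPs are treated in [10, 11].

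The closest work to ours is [9]. The piecewise linear form of the critic's drift and the counterpart of equation (3) below both appear there, building on Lemma 5.12 of [2]. We recognize (3) as an equation for an *expectile* [12], which lets a contraction argument replace the differential inclusion. Contractions of this type are known in risk-sensitive and offline RL [13, 14]. The limit superior argument in Lemma 5 follows the classical treatment of Q-learning [15]. Lemma 2 is a version of the vanishing discount argument [6], and Lemma 3 uses a last-exit argument that is standard in stochastic approximation.

### 3.1 The equation solved by the critic

For $\lambda\in(0,1)$, a scalar $\rho$, and a vector $V$, define
$$Q_{\rho,V}(i,a)=\bar r(i,a)-\rho\bar t(i,a)+\lambda\sum_jp(i,a,j)V(j),\qquad A_{\rho,V}(i,a)=Q_{\rho,V}(i,a)-V(i).$$
The algorithm in [1] is designed around the discounted equation
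$$J(i)=\max_aQ_{\rho,J}(i,a)\quad\text{for all }i,\tag{2}$$
and the following hypothesis is made there.

**Assumption A1:** For some $\bar\lambda\in(0,1)$ and all $\lambda\in(\bar\lambda,1)$, the maximizing policy in (2) with $\rho=\rho^*$ is optimal for the SMDP.

The critic actually solves a slightly different equation. The actor gives action $a$ a weight $e^{P(i,a)}$, with $P(i,a)\in[-q,q]$. We will see that $P(i,a)$ is pushed to $q$ where $A_{\rho,V}(i,a)>0$, and to $-q$ where $A_{\rho,V}(i,a)<0$. Accordingly, let
$$\kappa=e^{-2q},\qquad \varphi(u)=u^+-\kappa u^-,\qquad \eta=(1-\lambda)+\kappa,$$
and consider the equation
$$\sum_a\varphi\big(A_{\rho,J}(i,a)\big)=0\quad\text{for all }i.\tag{3}$$

**Lemma 1** *Equation (3) has a unique solution $J^\rho$, which is Lipschitz in $\rho$. If $|\rho|\le\hat\rho$, then $\|J^\rho\|\le K/(1-\lambda)$.*

**Proof** For a vector $Q$, the function $v\mapsto\sum_a\varphi(Q(a)-v)$ is continuous and strictly decreasing, and it has a unique root $e(Q)$, the expectile. The map $e$ is monotone, commutes with adding constants, and vanishes at $0$. Hence $|e(Q)-e(Q')|\le\|Q-Q'\|$ and $|e(Q)|\le\|Q\|$.

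Equation (3) says that $J(i)=e(Q_{\rho,J}(i,\cdot))$. The right side is a $\lambda$-contraction in $J$ and is $t_+$-Lipschitz in $\rho$. For $|\rho|\le\hat\rho$ it is bounded by $K+\lambda\|J\|$. All three claims follow. ∎

Write $A^\rho=A_{\rho,J^\rho}$. The next lemma takes the place of Assumption A1.

**Lemma 2** *There are $C,\eta_1>0$, depending only on the SMDP, with the following property. If $\eta\le\eta_1$, $|\rho|\le\hat\rho$, and $x=\rho^*-\rho$, then*

*(a) $(1-\lambda)J^\rho(i)\ge\min(xt_-,xt_+)-C\eta$ for all $i$;*

*(b) $\|A^\rho+\Delta\|\le C(|x|+\eta)$.*

**Proof** In this proof, constants in $O(\cdot)$ depend only on the SMDP. Let $A=A^\rho$, $B=\max_{i,a}A(i,a)$, and $W=J^\rho-h$. By (3), $\sum_aA(i,a)^+=\kappa\sum_aA(i,a)^-$. So every state has an action with $A(i,a)\ge0$, and $0\le B\le m\kappa\|A\|$. By (1),
$$A(i,a)+\Delta(i,a)=x\bar t(i,a)+\lambda\sum_jp(i,a,j)W(j)-W(i)+O(\eta).\tag{4}$$
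Use (4) at a state minimizing $W$, with the action of $d^*$. Use it again at a state maximizing $W$, with an action for which $A\ge0$. This gives, for all $j$,
$$\min(xt_-,xt_+)-B-O(\eta)\le(1-\lambda)W(j)\le|x|t_++O(\eta).\tag{5}$$
Put $E=|x|+\eta+B$. By (5), $(1-\lambda)\|W\|=O(E)$, so (4) becomes
$$A(i,a)+\Delta(i,a)=\sum_jp(i,a,j)W(j)-W(i)+O(E).$$
Taking $a=d^*(i)$ shows that $GW-W\le O(E)$ in every component, and hence that $G^NW-W\le O(E)$. At a state minimizing $W$, this yields $p_0(\max W-\min W)\le O(E)$. Therefore $\|A+\Delta\|=O(E)$.

In particular, $\|A\|=O(1+B)$, so $B\le O(\kappa)(1+B)$. For small $\eta_1$ this forces $B=O(\eta)$. Now (b) follows, and (a) follows from (5). ∎

The same proof applies to (2), with $B=0$. Taking $x=0$ then shows that Assumption A1 always holds for regular chains.

### 3.2 Steps in the algorithm

We restate the algorithm of [1], where $q$ is called $q_0$. Entries not mentioned in a step keep their values.

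**Step 1.** Choose $\lambda$, $q$, and an initial state $i_1$. Let $P_1$, $V_1$, and $\rho_1$ be zero. Perform Steps 2–5 for $k=1,2,\ldots$.

**Step 2.** Draw $a_k$ with probabilities $\pi_k(i_k,a)$ proportional to $\exp P_k(i_k,a)$. Observe the next state $i_{k+1}$, the reward $r_k$, and the time $t_k$. Form the feedback
$$F_k=r_k-\rho_kt_k+\lambda V_k(i_{k+1})-V_k(i_k).$$

**Step 3.** Let $P_{k+1}(i_k,a_k)$ be $P_k(i_k,a_k)+\alpha_kF_k$, truncated to $[-q,q]$.

**Step 4.** Let $V_{k+1}(i_k)=V_k(i_k)+\beta_kF_k$.

**Step 5.** With $R_k=r_1+\dots+r_k$ and $T_k=t_1+\dots+t_k$, let
$$\rho_{k+1}=(1-\gamma_k)\rho_k+\gamma_kR_k/T_k.$$

**Step 6.** If stopped at iteration $k$, return any policy $d_k$ with $d_k(i)\in\arg\max_aP_k(i,a)$.

**Assumption A2:** The step sizes are deterministic numbers in $(0,1]$ with
$$\beta_k/\alpha_k\to0,\qquad\gamma_k/\beta_k\to0,\qquad\sum_k\gamma_k=\infty,\qquad\sum_k\alpha_k^2<\infty.$$

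The two limits are the conditions displayed in [1]. The two sums are the Robbins–Monro conditions, which are implicit there: they are required by [2, 3] and satisfied by the step sizes used in [1]. Under A2, each of the three sequences has an infinite sum and a finite sum of squares.

## 4 Algorithm Convergence

Let $\mathcal F_k$ be the history up to and including $i_k$. We use the following form of martingale convergence.

**(M)** If $u_k$ are uniformly bounded martingale differences and $s_k$ are constants with $\sum s_k^2<\infty$, then $\sum s_ku_k$ converges with probability 1. By Kronecker's lemma, $\sum_{k\le n}u_k=o(n)$ with probability 1.

Steps 4 and 5 are convex combinations, so induction gives $|\rho_k|\le\hat\rho$ and $\|V_k\|\le K/(1-\lambda)$. Thus $F_k$ and $A_k:=A_{\rho_k,V_k}$ are uniformly bounded. Moreover,
$$\mathsf E[F_k\mid\mathcal F_k,a_k]=A_k(i_k,a_k),\qquad\|A_{k+1}-A_k\|=O(\beta_k),\qquad\pi_k(i,a)\ge\kappa/m.$$
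Constants in $O(\cdot)$ may now depend on $\lambda$ and $q$. Our first lemma deals with the noise and with the asynchronous updates.

**Lemma 3** *Let $s_k$ be $\alpha_k$ or $\beta_k$. Fix a state $i$, and let $I_k=\mathbf 1\{i_k=i\}$. Let $y_k$ be uniformly bounded and $\mathcal F_{k+1}$-measurable, with $\bar y_k=\mathsf E[y_k\mid\mathcal F_k]$.*

*With probability 1, the following holds for all real $b$, all $c>0$, and all bounded sequences $z_k$ with $z_{k+1}-z_k\to0$. If*
$$z_{k+1}\le z_k-s_ky_k+o(s_k)\quad\text{and}\quad\bar y_k\ge cI_k$$
*for all large $k$ with $z_k>b$, then $\limsup z_k\le b$.*

**Proof** The algorithm may follow $d^*$ for $N$ consecutive steps. Hence, for $k>N$,
$$\bar I_k:=\mathsf E[I_k\mid\mathcal F_{k-N}]\ge w:=(\kappa/m)^Np_0.$$
By (M), the series $\sum s_k(y_k-\bar y_k)$ converges with probability 1. So does $\sum s_k(I_k-\bar I_k)$, on applying (M) to each residue class of $k$ modulo $N$. Fix a sample path on which both converge, and put
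$$\xi_k=s_k\big[(y_k-\bar y_k)+c(I_k-\bar I_k)\big].$$
For large $k$ with $z_k>b$ we have $s_ky_k\ge\xi_k+cws_k$, and so
$$z_{k+1}\le z_k-\tfrac12cws_k-\xi_k.$$
Since $z_k$ is bounded and $\sum s_k=\infty$, we must have $z_k\le b$ infinitely often. For large $n$ with $z_n>b$, let $l$ be the last index before $n$ with $z_l\le b$. Then $l\to\infty$ as $n\to\infty$, and
$$z_n\le z_{l+1}-\sum_{k=l+1}^{n-1}\xi_k\le b+o(1).\qquad∎$$

We apply this lemma first to the actor and then to the critic.

**Lemma 4** *With probability 1, for all $(i,a)$,*
$$A_k(i,a)^+\big(q-P_k(i,a)\big)\to0\quad\text{and}\quad A_k(i,a)^-\big(q+P_k(i,a)\big)\to0.\tag{6}$$
*Consequently, with $Z_k(i)=\sum_ae^{P_k(i,a)-q}\in[\kappa,m]$,*
$$Z_k(i)\sum_a\pi_k(i,a)A_k(i,a)=\sum_a\varphi\big(A_k(i,a)\big)+o(1).\tag{7}$$

**Proof** Fix $(i,a)$ and omit it from the notation. Take $b>0$ and
$$z_k=A_k(q-P_k),\qquad y_k=A_kF_k\mathbf 1\{(i_k,a_k)=(i,a)\}.$$
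If $z_k>b$, then $A_k>b/(2q)$, and $q-P_k$ is bounded away from zero. For large $k$ the upper truncation is therefore inactive, while the lower truncation can only increase $P_{k+1}$. Hence
$$z_{k+1}\le z_k-\alpha_ky_k+O(\beta_k),\qquad\bar y_k=I_k\pi_kA_k^2\ge\frac{\kappa b^2}{4mq^2}I_k.$$
As $\beta_k=o(\alpha_k)$, Lemma 3 gives $\limsup z_k\le b$ for every $b>0$. This is the first limit in (6). Changing the signs of $A_k$, $P_k$, and $F_k$ gives the second.

Finally, $|e^{P_k-q}A_k-\varphi(A_k)|$ is at most the sum of the two expressions in (6). Summing over $a$ proves (7). ∎

**Lemma 5** *With probability 1, $V_k-J^{\rho_k}\to0$. Consequently, $A_k-A^{\rho_k}\to0$, $\sum_a\varphi(A_k(i,a))\to0$ for each $i$, and $\mathsf E[F_k\mid\mathcal F_k]\to0$.*

**Proof** Let $L=\limsup\|V_k-J^{\rho_k}\|$, which is finite. Fix $i$ and $\varepsilon>0$, and take
$$z_k=V_k(i)-J^{\rho_k}(i),\qquad y_k=-I_kF_k,\qquad b=\lambda L+2\varepsilon.$$
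By Lemma 1, $z_{k+1}=z_k-\beta_ky_k+O(\gamma_k)$, and $\gamma_k=o(\beta_k)$. If $k$ is large and $z_k>b$, then for every $a$,
$$A_k(i,a)-A^{\rho_k}(i,a)\le\lambda\|V_k-J^{\rho_k}\|-z_k\le-\varepsilon.$$
The slopes of $\varphi$ are at least $\kappa$, so (3) gives $\sum_a\varphi(A_k(i,a))\le-\kappa\varepsilon$. By (7), $\bar y_k\ge I_k\kappa\varepsilon/(2m)$ for these $k$, once $k$ is large. Lemma 3 now gives $\limsup z_k\le\lambda L+2\varepsilon$.

The same argument with the signs reversed bounds $\limsup(-z_k)$. Since $i$ and $\varepsilon$ were arbitrary, $L\le\lambda L$, and so $L=0$. The remaining claims follow from (3) and (7). ∎

The convergence theorem can now be proved.

**Theorem 2** *Consider a finite SMDP with regular chains and positive transition times. There are $\eta_0,C_0>0$, depending only on the SMDP, with the following property. Suppose that Assumption A2 holds and that $\eta=1-\lambda+e^{-2q}\le\eta_0$. Then, with probability 1,*

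*(i) $\limsup|\rho_k-\rho^*|\le C_0\eta$;*

*(ii) $d_k$ is an optimal policy for all sufficiently large $k$, however ties are broken.*

**Proof** We take $\eta_0\le\eta_1$, and write $x_k=\rho^*-\rho_k$.

(i) Since $\sum\gamma_k=\infty$, Step 5 places every limit point of $\rho_k$ between $\liminf R_n/T_n$ and $\limsup R_n/T_n$. By (1) and (M),
$$\rho^*T_n-R_n=\sum_{k\le n}\Delta(i_k,a_k)+o(n).\tag{8}$$
The gaps are nonnegative, so $\liminf x_k\ge0$. It remains to bound $D:=\limsup x_k\ge0$.

By Lemma 5 and (M), $\sum_{k\le n}F_k=o(n)$. Also, $\sum_{k\le n}[V_k(i_{k+1})-V_k(i_k)]=o(n)$, because $V_{k+1}-V_k\to0$ and the terms $V_{k+1}(i_{k+1})-V_k(i_k)$ telescope. Summing the definition of $F_k$ therefore gives
$$\rho^*T_n-R_n=\sum_{k\le n}\big[x_kt_k-(1-\lambda)V_k(i_{k+1})\big]+o(n).$$
By Lemma 2(a), Lemma 5, and $\liminf x_k\ge0$, the $k$th term is at most
$$x_k(t_k-t_-)+C\eta+o(1)\le D(t_k-t_-)+C\eta+o(1).$$
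Divide the sum by $T_n\in[nt_-,nt_+]$ and let $n\to\infty$. We obtain
$$D\le\limsup\big(\rho^*-R_n/T_n\big)\le(1-t_-/t_+)D+C\eta/t_-.$$
This proves (i) with $C_0=Ct_+/t_-^2$.

(ii) If all gaps vanish, every policy is optimal. Otherwise, let $\Delta_0$ be the smallest positive gap. By (i), Lemma 2(b), and Lemma 5,
$$\limsup\|A_k+\Delta\|\le C(C_0+1)\eta.$$
Choose $\eta_0$ so that the right side is less than $\Delta_0/2$.

Suppose that $\Delta(i,a)>0$. Then $A_k(i,a)\le-\Delta_0/2$ for large $k$, and (6) gives $P_k(i,a)\to-q$. On the other hand, $\sum_{a'}\varphi(A_k(i,a'))\to0$, while the term with $a'=a$ is at most $-\kappa\Delta_0/2$. So for each large $k$ some action $a'$ has $A_k(i,a')\ge\kappa\Delta_0/(4m)$, and (6) gives $\max_{a'}P_k(i,a')\to q$.

Hence Step 6 eventually selects only actions of zero gap, and Theorem 1 completes the proof. ∎

If the optimal policy is unique, $d_k$ eventually equals it. Note that the argument in [1] passes through the claim $\rho_k\to\rho^*$, which fails whenever some gap is positive. Indeed, the bounds $\bar I_k\ge w$ and $\pi_k\ge\kappa/m$, together with (M), show that every state-action pair is visited with positive lower frequency. Then (8) gives $\limsup\rho_k<\rho^*$. The proof above needs only the approximation in (i).

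## 5 The Tuning Parameters

The examples below are not used in the proof. They show that the conditions on $\lambda$ and $q$ in Theorem 2 cannot be removed.

### 5.1 The discount factor

Assumption A1 concerns only the value $\rho=\rho^*$. The algorithm can be trapped at a smaller value.

**Proposition 1** *For every $\lambda\in(0,1)$ there is a two-state SMDP with regular chains, satisfying Assumption A1 with every $\bar\lambda\in(0,1)$, that has the following property. For each sufficiently large $q$, there are step sizes satisfying A2 for which, with positive probability, $d_k$ is suboptimal for all large $k$.*

**Proof** Let $M=12/(1-\lambda)$ and $\theta=1/(2M+1)$. The SMDP is as follows.

| State | Action | Reward | Time | Probability of changing state |
|---|---|---|---|---|
| 1 | $u$ | $-M$ | $1$ | $1$ |
| 1 | $v$ | $0$ | $3M$ | $\theta$ |
| 2 | (only one) | $1$ | $1$ | $\theta$ |

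Both chains are regular. Choosing $u$ gives average reward $\rho^*=1/2$, and choosing $v$ gives $1/(3M+1)$. For any discount factor $\lambda'$ and any vector $J$,
$$Q_{\rho,J}(1,u)-Q_{\rho,J}(1,v)=-M+(3M-1)\rho+\lambda'(1-\theta)\big(J(2)-J(1)\big).\tag{9}$$

Take $\rho=1/2$. The rewards $r-\rho t$ are then negative in state 1 and positive in state 2. The solution of (2) has $J(2)>J(1)$, since otherwise (2) would give $J(1)<0<J(2)$. So (9) is positive for every $\lambda'$, and A1 holds with every $\bar\lambda$.

Now take $\lambda'=\lambda$ and $|\rho|\le1/M$. All rewards $r-\rho t$ are at most $3$, and those of the policy $v$ are at least $-3$. The solution of (2) therefore has norm at most $3/(1-\lambda)$. By (3) and Lemma 1,
$$0\le\max_aA^\rho(i,a)\le m\kappa\|A^\rho\|\le 2m\kappa K/(1-\lambda).$$
Thus $J^\rho$ solves (2) up to an error that vanishes uniformly in $\rho$ as $q\to\infty$. For large $q$ we get $\|J^\rho\|\le4/(1-\lambda)$, and (9) is at most $-1$ at $J=J^\rho$. Equation (3) then gives $A^\rho(1,u)\le-1/2$ and $A^\rho(1,v)\ge\kappa/2$.

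Start from any step sizes satisfying A2. Consider a modified run in which each $\gamma_k$ is halved as often as necessary to keep $|\rho_{k+1}|<1/M$. Lemmas 3–5 still apply, because they use only that $\rho_k$ is adapted, is bounded by $\hat\rho$, and has increments $O(\gamma_k)$. Hence $P_k(1,u)\to-q$ and $P_k(1,v)\to q$, so $\pi_k$ converges to a randomized policy $\pi$.

By (M), every limit point of the empirical state frequencies is stationary for $\pi$, and $R_k/T_k$ converges to the average reward of $\pi$. This reward tends to $1/(3M+1)$ as $q\to\infty$, so it lies in $(0,1/M)$ for large $q$. With probability 1, then, halving occurs at only finitely many iterations.

There are countably many finite histories. So there is one such that, with positive probability, the modified run begins with it and involves no halving afterward. Replace the initial $\gamma_k$ by the values used along that history. The resulting step sizes are deterministic and satisfy A2. On the event just described, the unmodified algorithm with these step sizes coincides with the modified run, and it eventually always returns $v$. ∎

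### 5.2 The truncation level

Fix $q$ and $\lambda$. Consider one state with three actions, unit times, and rewards $1$, $0$, and $-2/\kappa$. Here $A^\rho(a)=r(a)-e(r)$ for every $\rho$, and $e(r)<0$ because $\sum_a\varphi(r(a))=-1$. By Lemma 5, the feedback of each of the first two actions converges to a positive number.

By (M), $\sum_k\alpha_k\mathbf 1\{a_k=a\}=\infty$ for each $a$. The actor values of both actions therefore reach $q$ and stay there. From then on, Step 6 may return the second action, which is suboptimal. So no single truncation level serves all problems.

## 6 Conclusions

The semi-Markov adaptive critic can be analyzed without differential equations. Its truncated actor turns the critic's update into an iteration for an expectile fixed point, and one scalar lemma governs both updates. For finite SMDPs with regular chains and positive transition times, and step sizes satisfying A2, the policy returned is eventually optimal with probability 1 once $\lambda$ is close enough to 1 and $q$ is large enough. Both thresholds necessarily depend on the problem, and checking Assumption A1 alone does not certify a given $\lambda$.

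## References

[1] K. Kulkarni, A. Gosavi, S. Murray, and K. Grantham. Semi-Markov adaptive critic heuristics with application to airline revenue management. *Journal of Control Theory and Applications*, 9(3):421–430, 2011.

[2] V. R. Konda and V. S. Borkar. Actor-critic type learning algorithms for Markov decision processes. *SIAM Journal on Control and Optimization*, 38(1):94–123, 1999.

[3] V. S. Borkar. Stochastic approximation with two time scales. *Systems and Control Letters*, 29:291–294, 1997.

[4] J. Abounadi, D. P. Bertsekas, and V. S. Borkar. Learning algorithms for Markov decision processes with average cost. *SIAM Journal on Control and Optimization*, 40:681–698, 2001.

[5] D. P. Bertsekas. *Dynamic Programming and Optimal Control.* Athena Scientific, Belmont, 2nd edition, 2000.

[6] S. M. Ross. *Applied Probability Models with Optimization Applications.* Dover, New York, 1992.

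[7] A. G. Barto, R. S. Sutton, and C. W. Anderson. Neuronlike adaptive elements that can solve difficult learning control problems. *IEEE Transactions on Systems, Man, and Cybernetics*, 13(5), 1983.

[8] S. Bhatnagar, V. S. Borkar, and S. Guin. Actor-critic or critic-actor? A tale of two time scales. arXiv:2210.04470, 2022.

[9] S. Guin and S. Bhatnagar. Convergent reinforcement learning algorithms for stochastic shortest path problem. arXiv:2508.13963, 2025.

[10] R. J. Lawhead and A. Gosavi. A bounded actor-critic reinforcement learning algorithm applied to airline revenue management. *Engineering Applications of Artificial Intelligence*, 82:252–262, 2019.

[11] H. Yu, Y. Wan, and R. S. Sutton. Average-reward reinforcement learning in semi-Markov decision processes via relative value iteration. arXiv:2512.06218, 2025.

[12] W. K. Newey and J. L. Powell. Asymmetric least squares estimation and testing. *Econometrica*, 55(4):819–847, 1987.

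[13] O. Mihatsch and R. Neuneier. Risk-sensitive reinforcement learning. *Machine Learning*, 49:267–290, 2002.

[14] I. Kostrikov, A. Nair, and S. Levine. Offline reinforcement learning with implicit Q-learning. In *International Conference on Learning Representations*, 2022. arXiv:2110.06169.

[15] J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.
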